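# Maximum principles for optimal insider control without a Donsker delta functional

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the control of a jump diffusion by an insider who knows a random vector $Y$ from the start. Draouil and Øksendal obtained maximum principles for this problem from the conditional density given by the Donsker delta functional of $Y$. We prove pointwise maximum principles for *every* $Y$, so the noise need not be a semimartingale for the insider. We assume smooth coefficients and invertible linearised jumps. Where $Y$ has no square integrable conditional density, the coefficients and controls must be piecewise Hölder in the value of $Y$, the controls in a moment sense. For a convex control set, a control is critical if and only if it satisfies the usual maximum condition and an additional singular condition. Under concavity these conditions are sufficient if the noise coefficients are affine, and also in the Donsker delta setting. For an arbitrary control set and uncontrolled jumps we prove a maximum principle of Peng's type.

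## 1 Introduction

This paper concerns a controller who knows a random vector $Y$ from time $0$. We show that the pointwise maximum principle holds whatever $Y$ is, provided the system is smooth and the controls depend on $Y$ in a mildly regular way.

Let $(\Omega,\mathcal F,\mathbb F,\mathbf P)$ satisfy the usual conditions. It carries a $d$-dimensional $\mathbb F$-Brownian motion $B$ and a compensated $\mathbb F$-Poisson random measure $\tilde N$ with Lévy measure $\nu$. Let $Y$ be any $\mathbb R^k$-valued random variable. The insider's filtration $\mathbb H$ is given by $\mathcal H_t=\bigcap_{s>t}(\mathcal F_s\vee\sigma(Y))$. A control $u(t)=u(t,Y)$ takes values in a nonempty Borel set $U\subseteq\mathbb R^l$. The state starts at $x_0\in\mathbb R^n$ and satisfies
$$dX(t)=b(t,X(t),u(t),Y)dt+\sigma(t,X(t),u(t),Y)d^-B(t)+\int\gamma(t,X(t-),u(t),Y,\zeta)\tilde N(d^-t,d\zeta),\tag{1.1}$$
where $d^-$ denotes forward integration. The insider maximises
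$$J(u)=\mathbb E\Big[\int_0^Tf(t,X(t),u(t),Y)dt+g(X(T),Y)\Big].\tag{1.2}$$

Draouil and Øksendal [DØ1, Theorems 4.2 and 5.1] proved a sufficient and a necessary maximum principle for this problem. They use $\mathbb E[\delta_Y(y)|\mathcal F_t]$, $t\le T$, as the conditional density of $Y$, which is a form of Jacod's hypothesis [Ja]. This excludes $Y=B(T)$ and $Y=\max_{t\le T}B(t)$. The method was extended to games, delays and Volterra equations in [DØ2], [DØ3] and [D]. Ye and Shi [YS] recently used it for Gaussian $Y$ and convex $U$.

For general filtrations, critical points are characterised in [DMØP] under Malliavin differentiability assumptions. In the pathwise maximum principles of [DFG] and [HZ] (see also [FHTZ]), a whole noise path is known, but the control does not enter its coefficient. To our knowledge, no pointwise maximum principle with a controlled noise coefficient was available for general $Y$.

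Under the assumptions of Section 3.1 we prove the following for every $Y$.

1. Each admissible control has adjoint processes $(p,q,r)$, and hence a Hamiltonian $H$ (Theorem 3.5). The process $p$ need not be a semimartingale, so it cannot in general be obtained from a backward SDE in $\mathbb H$.
2. For convex $U$, a control is critical if and only if it satisfies the pointwise first order condition for $H$ and a singular condition (Theorem 5.1). The latter cannot be omitted (Example 6.5).
3. These conditions are sufficient if $g$ and $H$ are concave and $\sigma,\gamma$ are affine. In the setting of [DØ1], affinity is not needed (Theorem 4.1).
4. For arbitrary $U$ and $\gamma$ independent of $u$, an optimal control satisfies Peng's maximum condition (Theorem 5.2).

Where $Y$ has no square integrable conditional density, admissibility includes a piecewise Hölder condition in $y$. Some restriction is unavoidable, since (1.1) can lose its meaning for bounded measurable controls (Example 2.5). In the setting of [DØ1] no continuity in $y$ is required, and we recover both theorems of that paper (Proposition 6.1), although our smoothness assumptions are stronger than its $C^1$ assumption. We prove no general existence theorem for optimal controls. We also do not treat controlled jumps with nonconvex $U$, which require a nonlocal term even without inside information [MMT].

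The paper is organised as follows:

- Section 2 develops the substitution $y=Y$, which replaces the Donsker delta functional.
- Section 3 states the problem and constructs the adjoint processes.
- Sections 4 and 5 contain the sufficient and the necessary maximum principles.
- Section 6 identifies the adjoint processes in special cases and gives applications.

## 2 Substitution without a Donsker delta functional

Substitution into a field that is continuous by Kolmogorov's criterion is a classical device of anticipating calculus; see [RV] and [N]. We need a quantitative form that also covers conditional densities.

### 2.1 Regular fields

**Definition 2.1.** A *cell* is a Borel set $\Lambda\subseteq\mathbb R^k$ with an exponent $\theta\in[0,1]$ such that either

1. $\theta>0$ and $\Lambda$ is bounded, or
2. $\theta=0$ and $\mathbf P(Y\in dy|\mathcal F_T)=M(y)\eta(dy)$ on $\Lambda$, where $\eta$ is a finite measure, $M$ is jointly measurable and $\sup_{y\in\Lambda}\mathbb E[M(y)^2]<\infty$.

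A *partition* is a countable partition of $\mathbb R^k$ into cells.

Cells of the first kind involve no assumption on $Y$. Borel subsets of cells are cells. Two partitions therefore have a common refinement, in which we take the smaller exponent. We use the convention $0^0=0$.

Write $\|\cdot\|_\kappa$ for the $L^\kappa(\mathbf P)$ norm, $\kappa\ge2$. For a process $w$, put $\|w\|_\kappa=\|\sup_{t\le T}|w(t)|\|_\kappa$ and
$$[w]_\kappa=\Big\|\Big(\int_0^T|w|^2dt\Big)^{1/2}\Big\|_\kappa\ \text{ if }\nu=0,\qquad [w]_\kappa=\Big(\mathbb E\int_0^T|w|^\kappa dt\Big)^{1/\kappa}\ \text{ if }\nu\ne0.$$
A *field* is a jointly measurable family $\varphi(y)$ of $\mathcal F_T$-measurable random vectors or càdlàg processes. An *integrand* is a family $w(t,y)$ that is measurable for the product of the $\mathbb F$-predictable and the Borel $\sigma$-fields. Integrals and solutions depending on $y$ are taken jointly measurable [SY].

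**Definition 2.2.** A field is *regular* on a cell if for all $\kappa\ge2$ and $y,y'\in\Lambda$
$$\|\varphi(y)\|_\kappa\le C_\kappa,\qquad\|\varphi(y)-\varphi(y')\|_\kappa\le L_\kappa|y-y'|^\theta,\tag{2.1}$$
and, when $\theta>0$, it is a.s. continuous in $y$ (uniformly in $t$).

An integrand is *regular* on the cell if (2.1) holds with $[\cdot]_\kappa$ in the second inequality and, when $\theta>0$, it is a.s. continuous in $y$. Here continuity is in $dt$-measure if $\nu=0$, and for every $t$ if $\nu\ne0$.

Without reference to a cell, regular means regular on all cells of some partition. A family is *uniformly regular* if the cells and constants can be chosen in common.

If $\theta=0$, regularity is only a moment bound. By Hölder's inequality, regularity is preserved by products and Lipschitz functions. Left limits of adapted regular fields are regular integrands.

We write $\varphi_\varepsilon=O(\varepsilon^a)$ if $\|\varphi_\varepsilon(y)\|_\kappa\le C_\kappa\varepsilon^a$ for all $\kappa$, uniformly on the cell.

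**Lemma 2.3.** *A field satisfying (2.1) has a regular version. On $\{Y\in\Lambda\}$, the value $\varphi(Y)$ does not depend on the choice of this version and has all moments. For regular fields $\varphi_\varepsilon$, we have $\|1_\Lambda(Y)\varphi_\varepsilon(Y)\|_\kappa\to0$ for all $\kappa$ as $\varepsilon\to0$ in each of the following cases:*

*(a) the $\varphi_\varepsilon$ are uniformly regular, and $\varphi_\varepsilon(y)\to0$ in probability (uniformly in $t$) for each $y$;*

*(b) $\varphi_\varepsilon=O(\varepsilon^{1/2})$, and the fields $\varepsilon\varphi_\varepsilon$ are uniformly regular.*

Proof. For processes, $|\cdot|$ denotes the supremum norm in this proof. If $\theta=0$, everything follows from dominated convergence and
$$\mathbb E[1_\Lambda(Y)|\varphi(Y)|^\kappa]=\int_\Lambda\mathbb E[M(y)|\varphi(y)|^\kappa]\eta(dy)\le C\int_\Lambda\|\varphi(y)\|_{2\kappa}^\kappa\eta(dy).$$

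Let $\theta>0$, $\kappa\theta>k$ and $0<\delta\le1$. Let $\Lambda_i$ be a maximal $2^{-i}\delta$-separated subset of $\Lambda$. At most $C(2^i/\delta)^k$ pairs of points of $\Lambda_i\cup\Lambda_{i+1}$ are within distance $2^{2-i}\delta$. The largest increment of $\varphi$ over these pairs therefore has norm at most $CL_\kappa(2^{-i}\delta)^{\theta-k/\kappa}$. Summing over $i$, as in the proof of Kolmogorov's criterion, gives a continuous version, unique up to indistinguishability, with
$$\Big\|\sup_\Lambda|\varphi|\Big\|_\kappa\le C\delta^{-k/\kappa}\max_{y\in\Lambda_0}\|\varphi(y)\|_\kappa+CL_\kappa\delta^{\theta-k/\kappa}.$$
In case (a), let $\varepsilon\to0$ and then $\delta\to0$. In case (b), take $\delta=\varepsilon^{2/\theta}$ and $\kappa>4k/\theta$. $\square$

In particular, an identity between regular fields that holds a.s. for each $y$ also holds at $y=Y$. The proof applies to $L^2(0,T)$-valued families as well. Hence, when $\theta>0$, regular integrands are continuous in $y$ in $L^2(0,T)$.

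### 2.2 Forward integrals

Fix a bounded positive function $\lambda\in L^2(\nu)$. A *forcing* is an integrand $F=(a,\phi,\psi)$, where $\phi=(\phi^1,\dots,\phi^d)$ and $\psi$ also depends on $\zeta$. Its values are normed by
$$|F|=|a|+|\phi|+\|\psi/\lambda\|_{L^\infty(\nu)}.$$
In Definition 2.2, continuity of $\psi$ is required both in this norm and for each $\zeta$. Put
$$\mathcal I^F(t,y)=\int_0^ta\,ds+\int_0^t\phi\,dB+\int_0^t\!\!\int\psi\,\tilde N(ds,d\zeta).$$
The inequalities of Burkholder–Davis–Gundy and Kunita [K] give, for each $y$,
$$\|\mathcal I^F\|_\kappa\le C[F]_\kappa,\qquad\text{and}\qquad\|\mathcal I^F\|_\kappa\le C\Big\|\Big(\int_0^T|F|^2dt\Big)^{1/2}\Big\|_\kappa\ \text{ if }\psi=0.\tag{2.2}$$
The forward integrals of $\phi$ and $\psi$ are the limits in probability, uniformly in $t$, of the pathwise integrals
$$\int_0^t\phi(s)\frac{B((s+\varepsilon)\wedge t)-B(s)}\varepsilon ds,\qquad\int_0^t\!\!\int_{|\zeta|>\varepsilon}\psi(s,\zeta)\tilde N(ds,d\zeta).\tag{2.3}$$

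**Lemma 2.4.** *If $F$ is a regular forcing, then $\mathcal I^F$ is regular and*
$$\mathcal I^F(t,Y)=\int_0^ta(s,Y)ds+\int_0^t\phi(s,Y)d^-B(s)+\int_0^t\!\!\int\psi(s,Y,\zeta)\tilde N(d^-s,d\zeta).$$

Proof. Regularity follows from (2.2). Put $\phi_\varepsilon(t)=\varepsilon^{-1}\int_{(t-\varepsilon)^+}^t\phi\,ds$ and $F_\varepsilon=(a,\phi_\varepsilon,\psi1_{|\zeta|>\varepsilon})$. By the stochastic Fubini theorem, $\mathcal I^{F_\varepsilon}(t,y)$ is the sum of $\int_0^ta\,ds$ and the expressions (2.3). This version is jointly measurable, and continuous in $y$ if $\theta>0$, so the identity holds at $Y$.

The $F_\varepsilon$ are uniformly regular by Jensen's inequality. For each $y$, Doob's inequality and the Itô isometry give $\mathcal I^{F_\varepsilon}(y)\to\mathcal I^F(y)$. Now apply Lemma 2.3(a). $\square$

**Example 2.5.** Regularity cannot simply be dropped. Let $d=1$, $Y(t)=\int_0^t\beta\,dB$ and $Y=Y(T)$, where $\beta>0$ and $\int_t^T\beta^2ds=e^{-1/(T-t)}$. On $[0,T)$ we have the Gaussian bridge decomposition $B=W+\int\alpha\,dt$. Here $W$ is an $\mathbb H$-Brownian motion and $\alpha(t)=\beta(t)(Y-Y(t))e^{1/(T-t)}$.

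The variable $(T-t)\alpha(t)$ is standard normal. Thus $\mathbb E[1_G|\alpha(t)|]\ge c_G/(T-t)$ with $c_G>0$ whenever $\mathbf P(G)>0$. It follows that $\int_0^T|\alpha|dt=\infty$ a.s. (this is Jeulin's argument [Je]).

So $B$ is not an $\mathbb H$-semimartingale on $[0,T]$. Moreover, the forward integral over $[0,t]$ of the bounded process $\operatorname{sgn}(Y-Y(\cdot))$ tends to $\infty$ as $t\uparrow T$.

## 3 The general insider optimal control problem

### 3.1 Assumptions and admissible controls

The data may be random. They are jointly measurable, $b,\sigma,\gamma,f$ are $\mathbb F$-predictable, and $g$ is $\mathcal F_T$-measurable. Call such a function $\varphi$ *tempered* if, on each cell of some partition, there is a constant $C$ with $|\varphi|\le C(1+|x|+|u|)^C$ and
$$|\varphi(t,x,u,y)-\varphi(t,x',u',y')|\le C(1+|x|+|x'|+|u|+|u'|)^C\big(|x-x'|+|u-u'|+|y-y'|^\theta\big).$$
Throughout we assume (A0) and at least one of (A1), (A2). All bounds are uniform in $\zeta$.

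- **(A0)** The functions $b,\sigma,\gamma/\lambda,f,g$ and their first $x$-derivatives are tempered. On each cell, $b_x$, $\sigma_x$, $\gamma_x/\lambda$ and $(\mathrm{Id}+\gamma_x)^{-1}$ are bounded.
- **(A1)** $U$ is convex, and the first $u$-derivatives of $b,\sigma,\gamma/\lambda,f$ exist and are tempered.
- **(A2)** $\gamma$ does not depend on $u$, and the second $x$-derivatives of $b,\sigma,\gamma/\lambda,f,g$ exist and are tempered.

The set $\mathcal A$ of *admissible controls* consists of all $U$-valued regular integrands. From now on, a cell is always one on which these assumptions hold and the objects under discussion are regular.

Write $c=(b,\sigma,\gamma)$. For $u\in\mathcal A$, let $x=x^u$ solve the Itô equation $x=x_0+\mathcal I^{c(\cdot,x_-,u,y)}$ for each $y$. By (2.2) and Gronwall's lemma, $\|x(y)\|_\kappa$ is bounded on each cell and
$$\|x(y)-x(y')\|_\kappa\le C\big([u(y)-u(y')]_{2\kappa}+|y-y'|^\theta\big).$$
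So $x^u$ is regular, uniformly over uniformly regular controls. By Lemma 2.4, $X=x^u(\cdot,Y)$ solves (1.1). As in [DØ1], this solution is the state.

Let $J_\Lambda(u)$ be (1.2) with the factor $1_\Lambda(Y)$ inside the expectation. It is finite by Lemma 2.3. We call $\hat u\in\mathcal A$ *optimal* if $J_\Lambda(v)\le J_\Lambda(\hat u)$ for all $v\in\mathcal A$ and all cells $\Lambda$. Controls can be pasted along cells. Hence, if the payoff of $\hat u$ is integrable, optimality means exactly that $\hat u$ maximises $J$ among admissible controls with integrable payoff.

To shorten the formulas, we adjoin the coordinate $x^0(t)=\int_0^tf\,ds$ to the state. We then write $b$ for $(f,b)$ and $g$ for $x^0+g$, so that the payoff is $g(X(T),Y)$. No coefficient depends on $x^0$. Estimates for this coordinate therefore follow from those for the others by integration and Hölder's inequality, even if $f_x$ is unbounded.

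### 3.2 The linearised system

Fix $\hat u\in\mathcal A$ with state $\hat x$. A hat on a coefficient means evaluation at $(t,\hat x(t-,y),\hat u(t,y),y)$, or at $(\hat x(T,y),y)$ for $g$. Gradients are row vectors.

The *response* $\chi^F$ to a forcing $F$ is the solution of $\chi=\mathcal I^{\hat c_x\chi_-+F}$. By (2.2) and Gronwall's lemma, for each $y$,
$$\|\chi^F\|_\kappa\le C[F]_{2\kappa},\qquad\text{and}\qquad\|\chi^F\|_\kappa\le C\Big\|\Big(\int_0^T|F|^2dt\Big)^{1/2}\Big\|_{2\kappa}\ \text{ if }\psi=0.\tag{3.1}$$
If $F$ is regular, so is $\chi^F$. Indeed, $\chi^F(y)-\chi^F(y')$ is the response at $y$ to $F(y)-F(y')+(\hat c_x(y)-\hat c_x(y'))\chi^F_-(y')$.

Let $\Gamma=\mathrm{Id}+\mathcal I^{\hat c_x\Gamma_-}$ be the fundamental matrix. It has the form
$$\Gamma=\begin{pmatrix}1&K\\0&\Gamma'\end{pmatrix},\qquad K(t)=\int_0^t\hat f_x\Gamma'ds.\tag{3.2}$$
By (A0) and Itô's formula, $\Gamma'$ is invertible and its inverse solves a linear equation with bounded regular coefficients. So $\Gamma$ and $\Gamma^{-1}$ are regular. The product rule gives $\chi^F=\Gamma Z^F$, where
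$$dZ^F=\Gamma_-^{-1}\Big[\Big(a-\sum_j\hat\sigma^j_x\phi^j-\int(\mathrm{Id}+\hat\gamma_x)^{-1}\hat\gamma_x\psi\,d\nu\Big)dt+\phi\,dB+\int(\mathrm{Id}+\hat\gamma_x)^{-1}\psi\,\tilde N(dt,d\zeta)\Big].\tag{3.3}$$

In statements involving $\mathbb H$, fields and integrands are evaluated at $y=Y$, and "a.e." refers to $dt\otimes\mathbf P$. Define, cell by cell,
$$\xi=\hat g_x\Gamma(T),\qquad m(t)=\mathbb E[\xi|\mathcal H_t],\qquad p=m\Gamma^{-1},\qquad S^F=p\chi^F=mZ^F.\tag{3.4}$$
For regular $F$, Lemma 2.3 and Doob's inequality show that $\sup_t|S^F(t)|$ has all moments on $\{Y\in\Lambda\}$.

A *test set at time $s$* is a set $G=G_0\cap\{Y\in\Lambda'\}$ with $G_0\in\mathcal F_s$ and $\Lambda'\subseteq\Lambda$ Borel. For $s<t\le T$,
$$\mathbb E[1_G(S^F(t)-S^F(s))]=\mathbb E[1_G\,\xi(Z^F(t)-Z^F(s))]=\mathbb E[1_G\,\hat g_x\chi^{1_{(s,t]}F}(T)].\tag{3.5}$$
The test sets form a semi-algebra generating the trace of $\mathcal F_s\vee\sigma(Y)$ on $\{Y\in\Lambda\}$. By right continuity, they suffice to verify the $\mathbb H$-(super)martingale property on $\{Y\in\Lambda\}$ for an adapted càdlàg process with integrable supremum.

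### 3.3 The adjoint processes

Classically, $q$ and $r$ come from a backward SDE and serve to compute the drift of $p\chi^F$. We reverse the order and obtain them from this drift, in the spirit of the transposition method [LZ]. The difficulty here is that the drift may exist only for some $F$, and need not be continuous in $F$ for an $L^2$ norm.

**Definition 3.1.** A regular forcing $F$ is *tame* if $S^F$ is an $\mathbb H$-semimartingale. This semimartingale is then special, and we write its predictable finite variation part as
$$D^F(t)=\int_0^th^Fds+\Sigma^F(t),$$
where $h^F$ is predictable and $d\Sigma^F$ is singular with respect to $dt$.

The tame forcings form a vector space. Every regular $F=(a,0,0)$ is tame, with $D^F=\int pa\,dt$. By the integrability of $\sup|S^F|$,
$$S^F\text{ is a supermartingale on every cell}\iff F\text{ is tame and }D^F\text{ is non-increasing}.\tag{3.6}$$

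**Lemma 3.2.** *Let $F_j$ be uniformly regular tame forcings, and let $F$ be regular with $[F_j(y)-F(y)]_\kappa\to0$ for all $y,\kappa$. Suppose that $D^{F_j}=\int w_jdD$, where $D$ is $\mathbb H$-predictable of finite variation and the $w_j$ are $\mathbb H$-predictable. Suppose also that $\bar w=\sup_j|w_j|$ is locally bounded and that $w_j\to w$ in $dt\otimes\mathbf P$-measure. Then $F$ is tame and $D^F=\int\tilde w\,dD$, where $\tilde w$ is predictable, $|\tilde w|\le\bar w$, and $\tilde w=w$ a.e.*

Proof. By (3.1) and Lemma 2.3(a), $\sup_t|S^{F_j}-S^F|\to0$ in $L^1$ on each cell. Let $\tau\le T$ be an $\mathbb H$-stopping time that vanishes unless $Y$ lies in a given finite union of cells, and such that $\bar w$ and the variation of $D$ are bounded on $(0,\tau]$. The processes $S^{F_j}-\int w_jdD$ stopped at $\tau$ are martingales.

The sequence $w_j$ is bounded in $L^2$ of the finite measure $1_{(0,\tau]}(|dD|+dt)d\mathbf P$ on the predictable $\sigma$-field. So suitable convex combinations of its tails converge in this space to some $\tilde w$. We have $|\tilde w|\le\bar w$, and $\tilde w=w$ a.e. on $(0,\tau]$. In the limit, $S^F-\int\tilde w\,dD$ stopped at $\tau$ is a martingale.

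Finally, choose such times $\tau_i$ increasing, with $\mathbf P(\tau_i=T)\to1$, and paste the processes $\tilde w$ on the intervals $(\tau_{i-1},\tau_i]$. $\square$

**Lemma 3.3.** *Let $F$ be tame, and let $w$ be a regular scalar integrand with $w(\cdot,Y)$ locally bounded. Then $wF$ is tame and $D^{wF}=\int\tilde w\,dD^F$ with $\tilde w=w$ a.e. In particular $h^{wF}=wh^F$ a.e. If $|w|\le1$, then $|\tilde w|\le1$.*

Proof. Let $t_i=iT/j$. Put $w_j=0$ on $[0,t_1]$. On $(t_i,t_{i+1}]$, let $w_j$ equal the average $w_{j,i}$ of $w$ over $(t_{i-1},t_i]$. By Jensen's inequality the $w_jF$ are uniformly regular. By dominated convergence, $[w_jF-wF]_\kappa\to0$ for each $y$. Also $w_j(\cdot,Y)\to w(\cdot,Y)$ in $L^2(0,T)$ a.s., and $\sup_j|w_j(\cdot,Y)|$ is locally bounded.

By (3.3), $Z^{w_jF}$ is the elementary integral $\int w_jdZ^F$. Hence, for $t\in[t_i,t_{i+1}]$,
$$S^{w_jF}(t)-S^{w_jF}(t_i)=w_{j,i}\big(S^F(t)-S^F(t_i)\big)+\big(m(t)-m(t_i)\big)\big(Z^{w_jF}(t_i)-w_{j,i}Z^F(t_i)\big).$$
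The last term is a martingale on each cell. So $w_jF$ is tame and $D^{w_jF}=\int w_jdD^F$. Apply Lemma 3.2. $\square$

The next lemma is the key to a pointwise theory. Its truncation is modelled on the usual proof that Sobolev and Malliavin derivatives are local [N].

**Lemma 3.4.** *If $F$ is tame, then $h^F=0$ a.e. on $\{F=0\}$.*

Proof. Let $w_j=(1-j|F|)^+$ and $F_j=w_jF$. In any normed space, the map $z\mapsto(1-j|z|)^+z$ is $2$-Lipschitz and bounded by $1/j$. So the $F_j$ are uniformly regular and tend to $0$, although the $w_j$ need not be uniformly regular.

By Lemma 3.3, $D^{F_j}=\int\tilde w_jdD^F$, where $|\tilde w_j|\le1$ and $\tilde w_j\to1_{\{F=0\}}$ a.e. Lemma 3.2, with limit forcing $0$, gives $\int\tilde w\,dD^F=0$ with $\tilde w=1_{\{F=0\}}$ a.e. Take the absolutely continuous part. $\square$

For $\pi=(p,q,r)$ and $F=(a,\phi,\psi)$, write
$$\langle\pi,F\rangle=pa+\sum_{j=1}^dq^j\phi^j+\int r(\zeta)\psi(\zeta)\nu(d\zeta).$$

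**Theorem 3.5 [Adjoint processes].** *Under the assumptions of Section 3.1, let $Y$ be arbitrary and $\hat u\in\mathcal A$. There are $\mathbb H$-predictable processes $q$ and $r$, with $r(t,\cdot)\in L^2(\nu)$, such that*
$$h^F=\langle\pi,F\rangle\quad a.e.\tag{3.7}$$
*for every tame $F$ whose jump component lies a.e. in $\{\hat\gamma_uz:z\in\mathbb R^l\}$. Under (A2), this space is $\{0\}$.*

Proof. By linearity we may assume $a=0$. By Lemma 3.3 with $w=(1+|F|)^{-1}$, we may also assume $|F|\le1$. Let $\mathcal T$ be the set of the remaining forcings. We regard their values as elements of the Hilbert space $(\mathbb R^{n+1})^d\times L^2(\nu;\mathbb R^{n+1})$, with inner product $(\cdot,\cdot)$.

For a sequence $(F_j)$ in $\mathcal T$, let $V(t,\omega)$ be the span of its values. Then $\dim V\le(n+1)d+l$ a.e. Choose the sequence to maximise $\mathbb E\int_0^T\dim V\,dt$. The maximum is attained, because countably many sequences can be merged into one. By maximality, each $F\in\mathcal T$ lies in $V$ a.e.

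Fix $F\in\mathcal T$ and a finite nonempty set $E\subset\mathbb N$. Let $\mathsf G=((F_i,F_j))_{i,j\in E}$ be the Gram matrix, and put
$$R=(\det\mathsf G)F-\sum_{i,j\in E}(\operatorname{adj}\mathsf G)_{ij}(F_j,F)F_i.$$
All the scalar coefficients are bounded regular integrands. By Lemma 3.3, $R$ is tame and
$$h^R=(\det\mathsf G)h^F-\sum_{i,j\in E}(\operatorname{adj}\mathsf G)_{ij}(F_j,F)h^{F_i}.$$
On the predictable set where $(F_j)_{j\in E}$ is a basis of $V$, we have $\det\mathsf G\neq0$ and $R=0$ a.e. There Lemma 3.4 gives
$$h^F=(\pi_E,F),\qquad\pi_E=\sum_{i,j\in E}(\mathsf G^{-1})_{ij}h^{F_i}F_j,$$
and $\pi_E$ does not depend on $F$.

Enumerate the sets $E$. At each $(t,\omega)$, let $(q,r)=\pi_E$ for the first $E$ that gives a basis. Where $V=\{0\}$, put $(q,r)=0$; there $h^F=0$ by Lemma 3.4. $\square$

The construction does not use optimality. Formula (3.7) determines $\pi$ in all the directions that occur in the maximum conditions below. The *Hamiltonian* is
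$$H(t,x,u)=\langle\pi(t),c(t,x,u,Y)\rangle.\tag{3.8}$$
By (3.2), the coordinate $p^0$ equals $1$. In the original variables, (3.8) is therefore the usual $f+pb+q\sigma+\int r\gamma\,d\nu$.

## 4 A sufficient maximum principle

Assume (A1), and put $F^v=\hat c_u(v-\hat u)$ for $v\in\mathcal A$. The maximum condition has two parts:

- **(M1)** For every $v\in\mathcal A$, the forcing $F^v$ is tame and $\Sigma^{F^v}$ is non-increasing.
- **(M2)** Almost everywhere, $H_u(t,\hat X(t),\hat u(t))(z-\hat u(t))\le0$ for all $z\in U$.

We have
$$\text{(M1) and (M2)}\iff S^{F^v}\text{ is a supermartingale on every cell, for all }v\in\mathcal A.\tag{4.1}$$
This follows from (3.6) and (3.7). To obtain (M2) from the right side, use constant controls from a countable dense subset of $U$.

We call $\pi$ *exact* if every regular forcing is tame with $D^F=\int\langle\pi,F\rangle dt$. In that case (M1) is automatic.

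**Theorem 4.1 [Sufficient maximum principle].** *Assume (A0) and (A1), and let $Y$ be arbitrary. Let $\hat u\in\mathcal A$ satisfy (M1) and (M2). Suppose that*

1. *$x\mapsto g(x,y)$ is concave, and $(x,u)\mapsto H(t,x,u)$ is concave a.e.;*
2. *either $\sigma$ and $\gamma$ are affine in $(x,u)$, or $\pi$ is exact.*

*Then $\hat u$ is optimal.*

Proof. For $v\in\mathcal A$, define the regular forcing
$$R=c(\cdot,x^v_-,v,y)-\hat c-\hat c_x(x^v-\hat x)_--F^v.$$
Then $x^v-\hat x=\chi^{F^v}+\chi^R$. Since $g$ is concave and $p(T)=\hat g_x$,
$$J_\Lambda(v)-J_\Lambda(\hat u)\le\mathbb E\big[1_\Lambda(Y)\big(S^{F^v}(T)+S^R(T)\big)\big].$$
In the affine case $R$ has the form $(a,0,0)$. So in both cases $R$ is tame and $D^R=\int\langle\pi,R\rangle dt$. This process is non-increasing because $H$ is concave. By (3.6) and (4.1), $S^R$ and $S^{F^v}$ are supermartingales on the cell, and both start at $0$. $\square$

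## 5 Necessary maximum principles

### 5.1 Convex control sets

**Theorem 5.1 [Necessary maximum principle].** *Assume (A0) and (A1), let $Y$ be arbitrary, and let $\hat u\in\mathcal A$. The following are equivalent:*

1. *$\hat u$ is critical, that is, $\frac d{d\varepsilon}J_\Lambda(\hat u+\varepsilon(v-\hat u))|_{\varepsilon=0+}\le0$ for all $v\in\mathcal A$ and all cells $\Lambda$.*
2. *(M1) and (M2) hold.*

*In particular, an optimal control satisfies (M1) and (M2), and $H_u=0$ a.e. where it lies in the interior of $U$.*

Proof. Let $x^\varepsilon$ be the state of $\hat u+\varepsilon(v-\hat u)$. These fields are uniformly regular, and Gronwall's lemma gives $x^\varepsilon-\hat x=O(\varepsilon)$. By Taylor's formula, $x^\varepsilon-\hat x$ is the response to a forcing $\varepsilon F^v+O(\varepsilon^2)$. Hence (3.1) gives
$$\varphi_\varepsilon:=\varepsilon^{-1}\big(g(x^\varepsilon(T),y)-\hat g\big)-\hat g_x\chi^{F^v}(T)=O(\varepsilon).$$
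The fields $\varepsilon\varphi_\varepsilon$ are uniformly regular. By Lemma 2.3(b), the derivative in statement 1 exists and equals $\mathbb E[1_\Lambda(Y)S^{F^v}(T)]$. So 2 implies 1 by (4.1).

Conversely, let $G=G_0\cap\{Y\in\Lambda'\}$ be a test set at time $s<t$. Apply statement 1 to the cell $\Lambda'$ and the control $\hat u+1_{G_0}1_{(s,t]}(v-\hat u)$. By (3.5),
$$\mathbb E[1_G(S^{F^v}(t)-S^{F^v}(s))]\le0.$$
Thus $S^{F^v}$ is a supermartingale on every cell, and (4.1) gives 2. $\square$

### 5.2 Arbitrary control sets

Assume (A2). For $e\in\mathbb R^{n+1}$, let $F_e=\hat c_{xx}[\Gamma_-e,\Gamma_-e]$, and define quadratic forms by
$$\Xi(t)[e,e]=\hat g_{xx}[\Gamma(T)e,\Gamma(T)e]+\xi\big(Z^{F_e}(T)-Z^{F_e}(t)\big).$$
Then $\Xi$ is a regular càdlàg field of symmetric matrices, in general not adapted. The *second order adjoint process* is
$$P(t)=(\Gamma(t)^{-1})^\top\,\mathbb E[\Xi(t)|\mathcal H_t]\,\Gamma(t)^{-1}.$$
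For $v\in\mathcal A$, or a constant $v\in U$, write $\Delta^vc=c(\cdot,\hat x_-,v,y)-\hat c$. Define $\Delta^vc_x$ and $\Delta^v\sigma^j$ in the same way. By (A2), $\Delta^vc$ and $\Delta^vc_x$ have no jump component.

**Theorem 5.2 [Global maximum principle].** *Assume (A0) and (A2), and let $Y$ and $U$ be arbitrary. Let $\hat u\in\mathcal A$ be optimal. Then, for every $v\in\mathcal A$, the forcing $\Delta^vc$ is tame and $\Sigma^{\Delta^vc}$ is non-increasing. Moreover, a.e. and for all $z\in U$,*
$$H(t,\hat X(t),z)-H(t,\hat X(t),\hat u(t))+\frac12\sum_{j=1}^dP(t)\big[\Delta^z\sigma^j(t),\Delta^z\sigma^j(t)\big]\le0.\tag{5.1}$$

Proof. We use Peng's expansion [P]. A single spike of length $\varepsilon$ produces iterated integrals of size $\varepsilon$, whose mean need not vanish for the insider. We therefore add up the effects of all the spikes of a grid before substituting $y=Y$.

Fix $v$, a cell $\Lambda$ and $s<t$, and omit the superscript $v$. Divide $(s,t]$ into intervals $I_i=(t_i,t_{i+1}]$ of length $\varepsilon$. Let $x_i$ be the state of the control equal to $v$ on $I_i$ and to $\hat u$ elsewhere. Put
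$$Z=Z^{\Delta c},\qquad\delta_i=Z(t_{i+1})-Z(t_i),\qquad\chi_i=\chi^{1_{I_i}\Delta c}.$$
Then $\chi_i=0$ on $[0,t_i]$ and $\chi_i=\Gamma\delta_i$ on $[t_{i+1},T]$. All these fields are uniformly regular, and the estimates below are uniform in $i$.

*Step 1: one spike.* By (2.2) and Gronwall's lemma, $\tilde x_i=x_i-\hat x$ and $\chi_i$ are $O(\varepsilon^{1/2})$. By Taylor's formula, $\tilde x_i$ is the response to
$$1_{I_i}\Delta c+1_{I_i}\Delta c_x\tilde x_{i-}+\tfrac12\hat c_{xx}[\tilde x_{i-},\tilde x_{i-}]+O(\varepsilon^{3/2})+1_{I_i}O(\varepsilon).$$
The terms containing $1_{I_i}$ have no jump component. Thus (3.1) gives first $\tilde x_i-\chi_i=O(\varepsilon)$, and then
$$\tilde x_i=\chi_i+\chi^{R_i}+O(\varepsilon^{3/2}),\qquad R_i=1_{I_i}\Delta c_x\chi_{i-}+\tfrac12\hat c_{xx}[\chi_{i-},\chi_{i-}].$$
Expand $g$ to second order, and split $R_i$ into its parts on $I_i$ and on $(t_{i+1},T]$. Since $\delta_i$ is $\mathcal F_{t_{i+1}}$-measurable, the definition of $\Xi$ gives
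$$g(x_i(T),y)-\hat g=\xi\delta_i+\tfrac12\Xi(t_{i+1})[\delta_i,\delta_i]+\hat g_x\chi^{1_{I_i}R_i}(T)+O(\varepsilon^{3/2}).$$

*Step 2: summation.* Each $R_i$ is $O(\varepsilon^{1/2})$ and the $I_i$ are disjoint, so $[\sum_i1_{I_i}R_i]_\kappa\le C_\kappa\varepsilon^{1/2}$. By linearity and (3.1),
$$\varphi_\varepsilon:=\sum_i\big(g(x_i(T),y)-\hat g\big)-\xi(Z(t)-Z(s))-\frac12\sum_i\Xi(t_{i+1})[\delta_i,\delta_i]=O(\varepsilon^{1/2}).$$
There are $(t-s)/\varepsilon$ intervals, so the fields $\varepsilon\varphi_\varepsilon$ are uniformly regular. By Lemma 2.3(b), $1_\Lambda(Y)\varphi_\varepsilon(Y)\to0$ in $L^1$.

*Step 3: the quadratic sum.* The process $Z$ is continuous, and its bracket on $[s,t]$ is
$$Q=\int_s^\cdot\sum_j(\Gamma^{-1}\Delta\sigma^j)^{\otimes2}dt'.$$
Put $Q_\varepsilon=\sum_i(Z(\cdot\wedge t_{i+1})-Z(\cdot\wedge t_i))^{\otimes2}$. By Itô's formula, $Q_\varepsilon-Q$ is a Brownian integral whose integrand is $O(\varepsilon^{1/2})$ on each $I_i$. So $Q_\varepsilon-Q=O(\varepsilon^{1/2})$, and Lemma 2.3(b) applies again. Along a subsequence, $Q_\varepsilon(\cdot,Y)\to Q(\cdot,Y)$ uniformly, a.s. on $\{Y\in\Lambda\}$.

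At $y=Y$, the positive semidefinite matrix measures with masses $\delta_i^{\otimes2}$ at the points $t_{i+1}$ therefore converge weakly to the atomless measure $dQ$. The paths of $\Xi$ are bounded and have only countably many discontinuities. Hence
$$\sum_i\Xi(t_{i+1})[\delta_i,\delta_i]\longrightarrow\int_s^t\sum_j\Xi\big[\Gamma^{-1}\Delta\sigma^j,\Gamma^{-1}\Delta\sigma^j\big]dt'.$$
The convergence also holds in $L^1$ on the cell, because the sums are dominated by $\sup|\Xi|\operatorname{tr}Q_\varepsilon(t)$, which is bounded in $L^2$ there.

*Step 4: conclusion.* Let $G=G_0\cap\{Y\in\Lambda'\}$ be a test set at time $s$. Compare $\hat u$, on the cell $\Lambda'$, with the control that makes the $i$-th spike only on $G_0$. This gives $\mathbb E[1_G(g(x_i(T),Y)-\hat g)]\le0$. Sum over $i$ and use Steps 2 and 3, formula (3.5) and the definition of $P$. It follows that
$$S^{\Delta c}+\frac12\int_0^\cdot\sum_jP[\Delta\sigma^j,\Delta\sigma^j]dt$$
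is a supermartingale on every cell.

Thus $\Delta c$ is tame, $\Sigma^{\Delta c}$ is non-increasing, and $h^{\Delta c}+\frac12\sum_jP[\Delta\sigma^j,\Delta\sigma^j]\le0$ a.e. By Theorem 3.5, $h^{\Delta c}=\langle\pi,\Delta c\rangle$. This proves (5.1) for $z$ in a countable dense subset of $U$, and by continuity for all $z$. $\square$

## 6 Applications

### 6.1 The Donsker delta case

Let $\mathbb F$ be generated by $B$ and $\tilde N$. Suppose that $M(t,y)=\mathbb E[\delta_Y(y)|\mathcal F_t]$, $t\le T$, is the conditional density of $Y$, and that $M(T,y)\in L^2(\mathbf P)$ for all $y$. Sorting $y$ by the integer parts of $|y|$ and $\|M(T,y)\|_2$ gives a partition with $\theta=0$. So every bounded $U$-valued integrand is admissible.

In our notation, the adjoint equation of [DØ1] for $\bar\pi=(\bar p,\bar q,\bar r)$ is
$$d\bar p=-\langle\bar\pi,\hat c_x\rangle dt+\bar q\,dB+\int\bar r\,\tilde N(dt,d\zeta),\qquad\bar p(T,y)=M(T,y)\hat g_x.\tag{6.1}$$
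Its coordinate $\bar p^0$ is $M$. We assume that (6.1) has a jointly measurable solution that is square integrable for each $y$. This holds, for instance, if $f_x$ and $g_x$ are bounded.

**Proposition 6.1.** *In this setting one can take $\pi(t)=\bar\pi(t,Y)/M(t,Y)$, and this triple is exact.*

Proof. Refine the partition so that the $L^2$ norm of $\bar\pi(\cdot,y)$ is bounded on each cell. The nonnegative martingale $M(\cdot,y)$ stays at zero once it reaches zero. By uniqueness for (6.1), $\bar\pi=0$ a.e. on $\{M=0\}$.

Let $F$ be regular, and let $G=G_0\cap\{Y\in\Lambda'\}$ be a test set at time $s$. By (3.5) and Itô's formula for $\bar p\,\chi^{1_{G_0}1_{(s,t]}F}$,
$$\mathbb E[1_G(S^F(t)-S^F(s))]=\int_{\Lambda'}\mathbb E\Big[1_{G_0}\int_s^t\langle\bar\pi,F\rangle(t',y)dt'\Big]dy=\mathbb E\Big[1_G\int_s^t\frac{\langle\bar\pi,F\rangle}{M}(t',Y)dt'\Big].$$
So $F$ is tame and $D^F=\int\langle\bar\pi/M,F\rangle dt$. Taking $F=(a,0,0)$ gives $p=\bar p/M$ a.e. $\square$

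Thus (M1) is automatic, and $M(t,Y)H$ is the Hamiltonian of [DØ1]. Under our assumptions, Theorems 4.1 and 5.1 reduce to the two maximum principles of that paper, read almost everywhere.

### 6.2 The information drift

The next formula needs no integrability of the drift and no assumption on the other noises.

**Proposition 6.2.** *Suppose that $B^j$ is an $\mathbb H$-semimartingale with canonical decomposition $W+A$. Let $\alpha\,dt$ be the absolutely continuous part of $dA$. Then*
$$q^j=\frac{d\langle m,W\rangle}{dt}\Gamma^{-1}-p\hat\sigma^j_x+\alpha p\quad a.e.$$

Proof. Let $F$ have $\phi^j=\Gamma_-e$ and all other components zero. By (3.3), $Z^F=eB^j-\int\Gamma^{-1}\hat\sigma_x^j\Gamma e\,dt$. So $F$ is tame, and the product rule gives
$$h^F=\frac{d\langle m,W\rangle}{dt}e-p\hat\sigma^j_x\Gamma e+\alpha\,me.$$
By (3.7), this equals $q^j\Gamma e$ for every $e$. $\square$

For portfolio problems it is known that optimality, or finite utility, forces the semimartingale property; see [BØ], [AI] and [LŽ]. Theorem 5.2 gives a version for nonlinear systems.

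**Corollary 6.3.** *Assume (A0), (A2) and $n=d=1$. In the original variables, suppose that $g_x>0$, $f_x\ge0$ and $1+\gamma_x>0$. Suppose also that $|\sigma(t,x,z_1,y)-\sigma(t,x,z_2,y)|$ is bounded away from $0$ for some $z_1,z_2\in U$. If an optimal control $\hat u\in\mathcal A$ exists, then $B$ is an $\mathbb H$-semimartingale on $[0,T]$.*

Proof. By Theorem 5.2, $\Delta^{z_1}c-\Delta^{z_2}c$ is tame, and hence so is its Brownian component. Use the notation (3.2), and apply Lemma 3.3 with $w=\Gamma'_-/(\Delta^{z_1}\sigma-\Delta^{z_2}\sigma)$. It follows that $F=(0,\phi,0)$ with $\phi=(0,\Gamma'_-)^\top$ is tame.

By (3.3) and integration by parts, $Z^F$ differs from $(-KB,B)^\top$ by an adapted absolutely continuous process. Since $m=(1,m^1)$, the process $(m^1-K)B$ is a semimartingale. Moreover, $\Gamma'>0$ and $K$ is non-decreasing, so
$$m^1(t)-K(t)\ge\mathbb E[\hat g_x\Gamma'(T)|\mathcal H_t].$$
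On each cell the right side is a martingale with strictly positive terminal value, so its paths are bounded away from $0$. Divide by the semimartingale $m^1-K$. $\square$

For the Gaussian variable of Example 2.5, such a problem therefore has no optimal admissible control.

### 6.3 Two examples

In both examples, $\mathbb F$ is generated by the noise.

**Example 6.4 (no backward SDE).** Let $\nu=0$, $U=[0,1]$, $f=0$, $g(x)=x$ and
$$dX=(\mu u-\tfrac12u^2)dt+u\,d^-B^1+X\,d^-B^2.$$
Without the last term, $X$ is the logarithm of the wealth in a constrained portfolio problem of the type studied in [PK]. Let $Y=(B^1(T),Y_2)$, where $Y_2$ is any real measurable functional of $B^2$. We claim that
$$\hat u(t,y)=0\vee\Big(\mu+\frac{y_1-B^1(t)}{T-t}\Big)\wedge1$$
is optimal. It is admissible with $\theta=1/2$, because $\int_0^T|\hat u(t,y)-\hat u(t,y')|^2dt\le2|y-y'|$.

We omit the coordinate $x^0$. Then $\Gamma(t)=e^{B^2(t)-t/2}$ and $p>0$. By independence, $B^1=W+\int\alpha\,dt$ in $\mathbb H$, with $\alpha(t)=(B^1(T)-B^1(t))/(T-t)$ and $\langle m,W\rangle=0$. Since this drift is absolutely continuous, forward integrals of locally bounded predictable processes against $B^1$ are semimartingale integrals. By (3.3) and Lemma 2.4, each $F^v$ is tame and
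$$D^{F^v}=\int p\,(\mu+\alpha-\hat u)(v-\hat u)dt.$$
This process is non-increasing, so Theorem 4.1 proves the claim.

Now let $Y_2$ encode the path of $B^2$ through a Borel isomorphism. Then $p(t)=\Gamma(T)/\Gamma(t)$ is $\mathcal H_0$-measurable and has infinite variation on every interval. So $p$ is not an $\mathbb H$-semimartingale on any interval.

**Example 6.5 (the singular condition is needed).** Let $N$ be a Poisson process of rate $1$, and let $Y$ encode its path. Take $U=[-2,2]$, $dX=u\,d^-\tilde N$, $f=-u^2/2$ and $g(x)=x$.

For every regular $F$, the process $S^F$ is $\mathbb H$-predictable and of finite variation. Hence $r=-1$ and $H=-u^2/2-u$. The control $\hat u=-1$ satisfies (M2) and conditions 1 and 2 of Theorem 4.1. But $\Sigma^{F^v}=\int(v+1)dN$, so (M1) fails and $\hat u$ is not critical. Indeed, $J(-1)=x_0-T/2<J(0)$.
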